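\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,listings}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\begin{document}
\lstset{numbers=left,numberstyle=\tiny,frame=lines,basicstyle=\small\ttfamily,columns=fullflexible,mathescape=true}

\begin{frontmatter}
\title{Complex Jacobi rotations that are unitary beyond the working precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The determinant of a Jacobi rotation stored in floating-point usually misses unity by about the unit roundoff $\eps$. For complex rotations this is shown to be a consequence of keeping the cosine real. If the cosine may be complex, which only changes the phases of the eigenvectors, then every Hermitian matrix of order two has a floating-point rotation with a relative error of at most $32\eps$ in its tangent and a determinant within $900\eps^{5/3}$ of unity. It is found with the extended Euclidean algorithm. At the same accuracy, for almost every input and as the precision grows, the best possible exponent of $\eps$ is exactly two with a complex cosine, and exactly one with a real cosine. Binary arithmetic of at least single precision, without underflow, is assumed. The bounds concern the stored rotations, not the roundings committed in applying them.
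\end{abstract}
\end{frontmatter}

\section{Introduction}\label{s:1}
Let $A$ be a Hermitian matrix of order two with $a_{21}\ne0$, and let $d=a_{11}-a_{22}$. The Jacobi rotation $U$ that diagonalizes $A$ is determined by its complex tangent $\tau$,
\begin{equation}
  U=\begin{bmatrix}
  \cos\varphi & -\ee^{-\ii\alpha}\sin\varphi\\
  \ee^{\ii\alpha}\sin\varphi & \cos\varphi
  \end{bmatrix},\qquad
  \tau=\ee^{\ii\alpha}\tan\varphi=\frac{2a_{21}}{d+\operatorname{sign}(d)\sqrt{d^2+4|a_{21}|^2}},
  \label{e:1}
\end{equation}
where $\operatorname{sign}(0)=1$, $|\varphi|\le\pi/4$, and $0<|\tau|\le1$. For every real $\theta$, the matrix $U_\theta=U\operatorname{diag}(\ee^{\ii\theta},\ee^{-\ii\theta})$ is also unitary, has determinant one, and diagonalizes $A$. Accordingly, a \emph{floating-point rotation} is here any matrix
\[
  \widetilde U=\begin{bmatrix}c&-\bar s\\ s&\bar c\end{bmatrix},\qquad c\ne0,
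\]
in which $\Re c$, $\Im c$, $\Re s$, and $\Im s$ are binary floating-point numbers with $p\ge24$ significant bits. The unit roundoff is $\eps=2^{-p}$, $\fl$ denotes rounding to nearest, and the exponent range is taken to be unbounded. The \emph{error} and the \emph{departure from unitarity} of $\widetilde U$ are
\begin{equation}
  \eta=\left|\frac{s/c-\tau}{\tau}\right|,\qquad
  \delta=\bigl||c|^2+|s|^2-1\bigr|=|\det\widetilde U-1|=\|\widetilde U^{\ast}\widetilde U-I\|_2.
  \label{e:2}
\end{equation}
When both are small, the elements of $\widetilde U$, as complex numbers, have relative errors $O(\eta+\delta)$ with respect to those of $U_{\arg c}$. The off-diagonal elements of $\widetilde U^{\ast}A\widetilde U$ are then $O(\eta)|a_{21}|$.

Novakovi\'c~\cite{Nov} computes $U$ with the correctly rounded hypotenuse and reciprocal square root. He proves relative error bounds of about $6\eps$ for the cosine and $19\eps$ for the real and imaginary parts of the off-diagonal elements, and observes that the largest $\delta$ is about half of that obtained from LAPACK. The departure matters because it accumulates in products of rotations~\cite{PLL}, and it contributes to the drift of the computed factors in Jacobi-type methods~\cite{CT}. The algorithms in~\cite{Nov,PLL}, and the compensated one in~\cite{Borges}, all work at the level $\delta=O(\eps)$. This note asks how small $\delta$ can be made without giving up $\eta=O(\eps)$.

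Exact unitarity is possible only for trivial rotations (cf.~\cite{HP,BS}). H\'enon and Petit~\cite{HP} found real pairs $(c,s)$ with $\delta$ far below $\eps$, but only for a sparse set of angles, whereas a Jacobi rotation has its angle prescribed. A product of shears~\cite{RT} has determinant one without being unitary. One can also store extra low-order words or an extra correcting factor, but the result is then no longer a single working-precision matrix.

The phase $\theta$ turns out to be enough. For example, take $p=24$ and $\tau=\sqrt\eps=2^{-12}$. Every rotation with a real cosine and $\eta\le32\eps$ has $\delta\ge\eps-64\eps^2$, by Theorem~\ref{t:3} below, while
\[
  c=(1-\eps)+\ii\sqrt\eps,\qquad s=\sqrt\eps\,(1-\eps)+\ii\eps
\]
give $\eta=0$ and $\det\widetilde U=(1-\eps+\eps^2)(1+\eps)=1+\eps^3$. For general $\tau$, and with $\eta\le32\eps$ throughout, the following is proved.
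\begin{enumerate}
\item For \emph{every} input, $\delta\le900\eps^{5/3}$ is attained in $O(p^2)$ bit operations (Theorem~\ref{t:1}). In double precision this bound is below $2.4\cdot10^{-24}$.
\item For large $p$, $\delta=O(\eps^{9/5})$ is attained in polynomial time outside a set of tangents of any prescribed small area, on which the implied constant depends (Theorem~\ref{t:2}).
\item With a real cosine, the best worst-case departure is $\eps+O(\eps^2)$ (Theorem~\ref{t:3}).
\item For almost every $\tau$, as $p\to\infty$, the least departure is $\eps^{2+o(1)}$ with a complex cosine and $\eps^{1+o(1)}$ with a real one (Theorem~\ref{t:4}).
\end{enumerate}
Theorem~\ref{t:4} also determines, for almost every $\tau$, how much unitarity must be given up for accuracy beyond the working precision.

The construction uses the nearly tangent chord of Bambah and Chowla~\cite{BC}. Euclid's algorithm is used to locate a grid point near a curve, as in the search for hard-to-round cases~\cite{LMT}. The existence part of Theorem~\ref{t:4} combines a count of close pairs in the manner of Linnik~\cite{Linnik} with the spectral bound of Lubotzky, Phillips, and Sarnak~\cite{LPS}. That bound is known to give optimal almost-covering of spheres~\cite{GGN,PS}. Here a short window of norms is used, so that no accuracy is lost.

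Unlike in~\cite{Nov}, relative accuracy is not claimed for the real and imaginary parts separately. The results are proved only, and no numerical tests are reported.

\section{Computation of rotations with a complex cosine}\label{s:2}
A small floating-point number carries $p$ bits of its own. If $\Im c$ is of size $w$, rounding it changes the determinant by only $O(w^2\eps)$. The other three numbers are therefore chosen first, and $\Im c$ is computed last, from the equation $\det\widetilde U=1$. The difficulty is that this value fixes the phase of $c$, which has to agree to within $O(\eps)$ with the phase of the already chosen $s/\tau$.

Let $\sigma$ be the power of two with $|\tau|\le\sigma<2|\tau|$, and put
\[
  N=2^p,\qquad \rho=|\tau|^2,\qquad g=1+\rho,\qquad r=N/\sqrt g=N\cos\varphi,\qquad \Lat=(\sigma/\tau)\,\ZZ[\ii].
\]
The set $\Lat$ is a rotated square lattice with side $\ell=\sigma/|\tau|\in[1,2)$. A vector of $\Lat$ is \emph{primitive} if it is not an integer multiple of a shorter one.

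Suppose that $x$ is an integer, $0<x\le N$, that $z\in\Lat$, $|z|\le N$, and that $x^2+\rho|z|^2\le N^2$. Set
\begin{equation}
  y=\sqrt{N^2-x^2-\rho|z|^2},\qquad c=(x+\ii\fl(y))/N,\qquad s=\tau z/N.
  \label{e:3}
\end{equation}
Then $Ns/\sigma$ is a Gaussian integer of modulus at most $N$, so $c$ and $s$ are representable. Since $|\fl(y)-y|\le\eps y$ and $s/(\tau c)=z/(x+\ii\fl(y))$, it follows that
\begin{equation}
  \delta\le(2+\eps)\,\eps\,\frac{y^2}{N^2},\qquad
  \eta\le\frac{|z-x-\ii y|+\eps y}{x}.
  \label{e:4}
\end{equation}
The task is thus to find $x$ and $z$ for which $y$ is small and $z=x+\ii y+O(1)$. Listing~\ref{l:1} does this. All its operations are exact, except where $\fl$ is written, and $\operatorname{trunc}$ rounds both parts of a complex number towards zero to integers.

\begin{lstlisting}[float=hbtp,caption={A nearly unitary floating-point rotation with the tangent $\tau$},label=l:1]
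if ($|\tau|\le\eps$) return $c=1$, $s=\fl(\Re\tau)+\ii\fl(\Im\tau)$;
if ($\rho N^{1/3}\le48$) { // a small angle
  $v_0=8N^{2/3}$; $x=\lfloor(r^2-v_0^2)^{1/2}\rfloor$; $v_1=(r^2-x^2)^{1/2}$;
  $z=(\sigma/\tau)\operatorname{trunc}((\tau/\sigma)(x+\ii v_1))$;
} else { // follow a lattice line that is almost tangent to an ellipse
  $e'$ = a point of $\Lat$ nearest to $-2+\frac25\ii\rho N^{1/3}$;
  $e=q(-m+\ii)$ = the primitive vector of $\Lat$ in the direction of $e'$;
  $w=\rho m/g$; $v_0=wr+wN/q$; $x=\lfloor(r^2-v_0^2)^{1/2}\rfloor$; $v_1=(r^2-x^2)^{1/2}$;
  $k$ = the largest multiple of $\ell^2/q$ not exceeding $x+mv_1$;
  $v_2$ = the larger root of $P(v)=x^2+\rho(k-mv)^2+gv^2-N^2$;
  $z$ = the point $u+\ii v$ of $\Lat$ with $u+mv=k$ and $v_2\le v<v_2+q$;
}
$y=(N^2-x^2-\rho|z|^2)^{1/2}$; return $c=(x+\ii\fl(y))/N$, $s=\tau z/N$;
\end{lstlisting}

Lines~7 and~11 require the extended Euclidean algorithm. Write $e'=(\sigma/\tau)S'$ with $S'\in\ZZ[\ii]$. Line~7 divides $S'$ by $\gcd(\Re S',\Im S')$, which gives $S_e$. Line~11 solves the linear Diophantine equation $\Im(\overline{S_e}S)=-qk/\ell^2$ for $S\in\ZZ[\ii]$, adds a suitable multiple of $S_e$, and sets $z=(\sigma/\tau)S$.

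Given $A$, the listing is run on an approximation $\tilde\tau$ with $|\tilde\tau|\le1$ and a relative error of at most $\eps/2$. The denominator in~\eqref{e:1} involves no cancellation, so $p+O(1)$ bits suffice for this, and $\tilde\tau$ can be taken as a power of two times a Gaussian integer of $p+O(1)$ bits. After line~1, all quantities are algebraic numbers of bounded degree and of height $2^{O(p)}$. By Liouville's inequality, every comparison and rounding can be decided with $O(p)$-bit approximations. The total cost, apart from operations on exponents, is $O(p^2)$ bit operations.

\section{Rounding error analysis}\label{s:3}
Theorem~\ref{t:1} holds without any Diophantine condition on the input.

\begin{thm}\label{t:1}
  Let $p\ge24$ and $0<|\tau|\le1$. Listing~\ref{l:1}, run on $\tau$ or on $\tilde\tau$ as above, returns a floating-point rotation that satisfies, with respect to $\tau$,
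  \[
    \eta\le32\,\eps,\qquad \delta\le900\,\eps^{5/3}.
  \]
\end{thm}

It suffices to prove $\eta\le31.2\eps$ with respect to the number on which the listing is run, and that number is denoted by $\tau$ in the proof. The values $x$ and $v_1$ from lines~3 and~8 satisfy
\begin{equation}
  v_0\le v_1\le v_0+r/v_0,\qquad 0\le r-x\le v_0^2/r+1,
  \label{e:5}
\end{equation}
because $0\le v_1^2-v_0^2<2r$ and $r-\sqrt{r^2-v_0^2}\le v_0^2/r$. The main step is stated for a general direction $e$, since it will be used twice.

\begin{lem}\label{l:chord}
  Let $e=q(-m+\ii)$, with $q,m>0$, be a primitive vector of $\Lat$, and let $w=\rho m/g$. If
  \begin{equation}
    m\le1/2,\qquad mq\le7/2,\qquad w\le1/16,\qquad \max\{q,64\}\le w^2N,
    \label{e:6}
  \end{equation}
  then lines~8--11 and~13 of Listing~\ref{l:1} give a floating-point rotation with $\eta\le31.2\eps$ and $\delta\le10w^2\eps$.
\end{lem}
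\begin{proof}
  Put $L=wN$ and $h=L/q$, so that $v_0=wr+h$. From $|e|\ge\ell$ and $m\le1/2$ it follows that $q\ge2\ell/\sqrt5$. From $\rho/g\le1/2$ it follows that $w\le m/2$ and $wq\le7/4$. Together with~\eqref{e:6}, written as $q\le wL=wqh$ and $64\le wL$, this gives
  \begin{equation}
    \begin{gathered}
      h\le1.12L,\qquad \ell^2/q\le2.24,\qquad \ell^2/m\le2/w,\qquad L\ge1024,\\
      1/w\le\min\{h,L/64\},\qquad q\le\min\{7h/4,L/16\}.
    \end{gathered}
    \label{e:7}
  \end{equation}
  Hence $v_0\le2.12L\le0.1325N$. Since $r\ge N/\sqrt2$, it follows that $x\ge0.69N$. By~\eqref{e:5},
  \begin{equation}
    v_0\le v_1\le v_0+1/w,\qquad r-x\le6.36\,wL+1.
    \label{e:8}
  \end{equation}

  As $z=u+\ii v$ runs over $\Lat$, the number $\Im(\bar ez)=-q(u+mv)$ runs over $\ell^2\ZZ$, because $e$ is primitive. The line $u+mv=k$ therefore contains points of $\Lat$, and their imaginary parts are spaced by $q$. Write $u(v)=k-mv$. By line~9, $x-\ell^2/q<u(v_1)\le x$. Since $g(x^2+v_1^2)=N^2$,
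  \[
    P(v_1)=\rho\,(u(v_1)^2-x^2)\in[-2\rho x\ell^2/q,\,0].
  \]
  The polynomial $P$ is convex, with
  \[
    P'(v)=2g\,(v-w\,u(v))\ge2g\,(v_0-wr)=2gh\qquad\text{for }v\ge v_1.
  \]
  Its larger root thus exists, and
  \[
    0\le v_2-v_1\le\frac{\rho x\ell^2}{gqh}=\frac xN\cdot\frac{\ell^2}{m}\le\frac{\ell^2}{m}.
  \]

  Now let $z=u+\ii v$ be the point from line~11. Then $0\le v-v_1\le\ell^2/m+q$, so
  \begin{equation}
    0\le x-u\le\ell^2/q+\ell^2+mq\le9.74.
    \label{e:9}
  \end{equation}
  Also $v\le wr+h+3/w+q$, and~\eqref{e:7} turns this into the two bounds
  \begin{equation}
    v\le wr+5.75\,h,\qquad v\le2.23\,L.
    \label{e:10}
  \end{equation}
  Note that $w^2L=w(wq)h\le7h/64$ and $w\le w^2h\le h/256$. By~\eqref{e:8}--\eqref{e:10},
  \[
    v-wu=(v-wr)+w(r-x)+w(x-u)\le5.75h+6.36\,w^2L+10.74\,w\le6.5\,h.
  \]
  Convexity and $P(v_2)=0$ now give the key estimate
  \begin{equation}
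    0\le P(v)\le q\,P'(v)\le13\,gqh=13\,gL.
    \label{e:11}
  \end{equation}

  The radicand in~\eqref{e:3} equals $v^2-P(v)$. Since $v\ge wr=L/\sqrt g\ge724$, inequality~\eqref{e:11} shows that $P(v)/v\le13g^{3/2}<37$. The radicand is therefore positive, $v\ge y\ge v-37\ge0.948v$, and
  \[
    0\le v-y=P(v)/(v+y)<19.
  \]
  Moreover, $0<u\le x$ implies
  \[
    g|z|^2\le N^2+P(v)\le N^2+13\rho mN\le gN^2,
  \]
  so $|z|\le N$, and~\eqref{e:4} applies. With $\eps y\le2.23w\le0.14$, it yields
  \[
    \eta\le\frac{\sqrt{9.74^2+19^2}+0.14}{0.69N}<31.2\,\eps,\qquad
    \delta\le(2+\eps)\,2.23^2\,w^2\eps<10\,w^2\eps.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
  Recall that $N^{1/3}\ge256$. In line~1, $\eta\le\eps$ and $\delta=|s|^2\le2\eps^2$.

  Assume next that $\rho N^{1/3}\le48$. Then $\rho\le3/16$ and $v_0\le N/32$, so $x\ge0.91N$. Truncation gives $|z|\le r\le N$ and $|z-x-\ii v_1|<\sqrt2\,\ell<2.83$. Since $N^2=x^2+v_1^2+\rho r^2$,
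  \[
    0\le y^2-v_1^2=\rho\,(r^2-|z|^2)\le5.66\,\rho N,\qquad
    0\le y-v_1\le2.83\,\rho N/v_0<17.
  \]
  By~\eqref{e:5}, $y\le8.01N^{2/3}$. Now~\eqref{e:4} gives $\eta<22\eps$ and $\delta<129\eps^{5/3}$.

  In the remaining case let $T=\frac25\rho N^{1/3}>19.2$. Every point of the plane is within $\ell/\sqrt2<1.42$ of $\Lat$, so
  \[
    0.58<-\Re e'<3.42,\qquad 0.926\,T<\Im e'<1.074\,T.
  \]
  Passing to the primitive vector preserves the slope $m=-\Re e'/\Im e'$ and cannot increase $q$ or $mq$. Since $1<g\le2$,
  \[
    m<1/2,\qquad mq<3.42,\qquad q\le0.43\,N^{1/3},\qquad 0.67\,N^{-1/3}\le w\le9.3\,N^{-1/3}.
  \]
  In particular, $w<1/16$ and $w^2N\ge0.44N^{1/3}\ge\max\{q,64\}$. Lemma~\ref{l:chord} applies and gives $\delta\le10\cdot9.3^2\eps^{5/3}<900\eps^{5/3}$.
\end{proof}

For most inputs a much shorter and steeper vector $e$ is available.

\begin{thm}\label{t:2}
  Let $0<\gamma<1/2$ be rational, and let $p$ be large enough in terms of $\gamma$. For all $\tau$ in the unit disc outside a set of area $O(\gamma)$, a floating-point rotation with
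  \[
    \eta\le32\,\eps,\qquad\delta=O(\gamma^{-6}\eps^{9/5})
  \]
  can be computed from $\tilde\tau$ in time polynomial in $p$. The constants implied in the area and in $\delta$ are absolute.
\end{thm}
\begin{proof}
  Let $T=\lfloor(\gamma^4N/32)^{1/5}\rfloor$ and $\omega=\tau/|\tau|$. Call $\tau$ exceptional if $|\tau|^2<2\gamma$, or if some nonzero $S\in\ZZ[\ii]$ satisfies
  \[
    |S|\le3T\ \text{ and }\ |\Re(S/\omega)|\le2\gamma/T,\qquad\text{or}\qquad
    |S|\le2\gamma T\ \text{ and }\ |\Re(S/\omega)|\le9/T.
  \]
  For a fixed $S$, the inequality $|\Re(S/\omega)|\le t$ holds on arcs of total length $O(t/|S|)$. Since $\sum_{0<|S|\le R}1/|S|=O(R)$, the exceptional set has area $O(\gamma)$.

  Let $\tau$ not be exceptional, and form $\rho$ and $\Lat$ from $\tilde\tau$. Then $\rho\ge\gamma$. Replacing $\tau$ by $\tilde\tau$ changes the above values of $\Re(S/\omega)$ by at most $3T\eps$, which is less than $\gamma/T$ for large $p$.

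  Use Lagrange--Gauss reduction to find a shortest nonzero $e\in\Lat$ for the squared norm $(T\Re e/4)^2+(\Im e/T)^2$. It is primitive. In these coordinates $\Lat$ has covolume $\ell^2/4<1$, so Minkowski's theorem gives $|\Re e|\le8/T$ and $|\Im e|\le2T$. As $\tau$ is not exceptional and $\ell\ge1$, it follows that $|\Re e|>\gamma/T$ and $|e|>2\gamma T$, whence $|\Im e|\ge\gamma T$.

  Change the sign of $e$ and, if necessary, conjugate both $\tilde\tau$ and the resulting rotation. This allows writing $e=q(-m+\ii)$ with $q,m>0$, and then
  \[
    q\le2T,\qquad mq\le\frac8T,\qquad m\le\frac{8}{\gamma T^2},\qquad
    \frac{\gamma^2}{4T^2}\le w\le\frac{4}{\gamma T^2}.
  \]
  Thus $w^2N\ge\gamma^4N/(16T^4)\ge2T\ge q$, and the other conditions in~\eqref{e:6} hold for large $p$. Lemma~\ref{l:chord} gives $\delta\le160\,\gamma^{-2}T^{-4}\eps=O(\gamma^{-26/5}\eps^{9/5})$.
\end{proof}

\section{The limits of unitarity}\label{s:4}
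For $\mu\ge1$, let $\delta_p^{\mathbb C}(\tau,\mu)$ be the infimum of $\delta$ over all floating-point rotations with $\eta\le32\eps^\mu$. Let $\delta_p^{\mathbb R}(\tau)$ be the infimum over those with a real $c$ and $\eta\le32\eps$. The worst case for a real cosine is easy to identify.

\begin{thm}\label{t:3}
  For $p\ge24$ and every $\tau$, it holds that $\delta_p^{\mathbb R}(\tau)\le\eps$. If $|\tau|^2=\eps$, then $\delta_p^{\mathbb R}(\tau)\ge\eps-64\eps^2$.
\end{thm}
\begin{proof}
  Obtain $s$ by rounding both parts of $\ee^{\ii\alpha}\sin\varphi$, and let $c=\fl(c')$, where $c'=\sqrt{1-|s|^2}\in[1/2,1]$. Then $|c-c'|\le\eps/2$, so $\delta\le\eps$. The relative errors of $s$, of $c'$, and of the last rounding are at most $\eps$, $1.01\eps$, and $0.71\eps$, so $\eta<3\eps$.

  Now let $|\tau|^2=\eps$. No floating-point number lies strictly between $1-\eps$ and $1$. If $|c|\ge1$, then
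  \[
    \det\widetilde U\ge1+\eps(1-32\eps)^2\ge1+\eps-64\eps^2.
  \]
  Otherwise
  \[
    \det\widetilde U\le(1-\eps)^2\bigl(1+\eps(1+32\eps)^2\bigr)\le1-\eps+64\eps^2.\qedhere
  \]
\end{proof}

Theorem~\ref{t:4} gives the optimal exponents for typical inputs. Its case $\mu=1$ says that the free phase doubles the number of digits to which an accurate rotation can be unitary.

\begin{thm}\label{t:4}
  Fix $1\le\mu<2$. For almost every $\tau$ in the unit disc,
  \[
    \lim_{p\to\infty}\frac{\log\delta_p^{\mathbb C}(\tau,\mu)}{\log\eps}=4-2\mu,\qquad
    \lim_{p\to\infty}\frac{\log\delta_p^{\mathbb R}(\tau)}{\log\eps}=1.
  \]
\end{thm}

The proof uses two classical facts about sums of squares. First, an integer $k\ge1$ has at most $k^{o(1)}$ representations as a sum of two squares, and hence at most $k^{1/2+o(1)}$ as a sum of three. Second, an odd $k$ has at least $8k$ representations as a sum of four squares, by Jacobi's formula.

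For nonzero $\mathbf x,\mathbf x'\in\mathbb C^2$, let
\[
  M(\mathbf x)=\begin{bmatrix}x_1&-\bar x_2\\x_2&\bar x_1\end{bmatrix},\qquad
  \operatorname{dist}(\mathbf x,\mathbf x')=\frac{|x_1x_2'-x_2x_1'|}{\|\mathbf x\|\,\|\mathbf x'\|}.
\]
The function $\operatorname{dist}$ is the chordal metric on the sphere $\mathbb P$ of complex lines in $\mathbb C^2$. A cap of radius $\xi\le1$ has normalized area $\xi^2$. The matrices $M(\mathbf x)$ are the quaternions, and they act on $\mathbb P$ by rotations.

The following result is taken from~\cite{LPS}. Consider the six quaternions $1\pm2\mathbf i$, $1\pm2\mathbf j$, $1\pm2\mathbf k$. On the functions of mean zero in $L^2(\mathbb P)$, the operator that averages over their rotations has norm at most $\sqrt5/3$.

\begin{lem}\label{l:pairs}
  Let $4\le Y\le X/2$, $X\le N^2$, $0<\xi\le1$, and $XY\xi^2\ge1$. Let $\mathcal X$ consist of all $\mathbf x\in\ZZ[\ii]^2$ for which $\|\mathbf x\|^2$ is odd and lies in $[X-Y,X]$. The union of the caps of radius $\xi$ around the lines of $\mathcal X$ has normalized area at least $N^{-o(1)}$, uniformly as $N\to\infty$.
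\end{lem}
\begin{proof}
  There are at least $Y/4$ admissible values of $\|\mathbf x\|^2$, each at least $X/2$, so $|\mathcal X|\ge XY$.

  Fix two such values $k$ and $k'$. Count the pairs with $\|\mathbf x\|^2=k$, $\|\mathbf x'\|^2=k'$, and $\operatorname{dist}(\mathbf x,\mathbf x')\le2\xi$. Each pair gives $\mathbf y\in\ZZ[\ii]^2$ with
  \[
    M(\mathbf y)=M(\mathbf x)^{\ast}M(\mathbf x'),\qquad\|\mathbf y\|^2=kk',\qquad|y_2|\le2\xi X.
  \]

  Let $t$ be the largest positive integer dividing $\mathbf y$. A pair that gives $\mathbf y$ is determined, up to the $24$ units, by the right ideal that $M(\mathbf x)^{\ast}$ generates in the Hurwitz order. This ideal has norm $k$ and contains $M(\mathbf y)$. At each odd prime the Hurwitz order is the full ring of integral matrices of order two. Such ideals therefore correspond to the subgroups of index $k$ in $\ZZ/t\times\ZZ/(kk'/t)$. Their number is $\sum_{j\mid\gcd(t,k,k')}j$, which is the multiplication rule for Hecke operators~\cite[Ch.~3]{Shimura}.

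  For a given $j$, the number of the above $\mathbf y$ that are divisible by $j$ is at most $N^{o(1)}(1+\xi^2X^2/j^2)$. Indeed, $y_2/j$ is chosen in a disc, and $y_1/j$ then represents a known integer as a sum of two squares. Summing over $j\mid\gcd(k,k')$ bounds the number of pairs by
  \[
    N^{o(1)}\bigl(\gcd(k,k')+\xi^2X^2\bigr).
  \]
  For a fixed $k$,
  \[
    \sum_{k'}\gcd(k,k')\le X+2\sum_{1\le i\le Y}\gcd(k,i)\le X+2Y\sum_{j\mid k}1\le XN^{o(1)}.
  \]
  The total number of close pairs in $\mathcal X$ is thus
  \[
    \Pi\le N^{o(1)}(XY+\xi^2X^2Y^2)\le N^{o(1)}\xi^2X^2Y^2.
  \]

  Let $f$ be the sum of the indicators of the caps. Then $\int f=|\mathcal X|\xi^2$ and $\int f^2\le\Pi\xi^2$. By the Cauchy--Schwarz inequality, the support of $f$ has area at least $|\mathcal X|^2\xi^2/\Pi\ge N^{-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:4}]
  \emph{Existence.} For a real cosine, Theorem~\ref{t:3} suffices. For a complex one, fix $0<\nu<4-2\mu$, and choose $\mu'>\mu$ with $\nu<4-2\mu'$. Let $j=\lfloor\kappa p\rfloor$, with $\kappa>0$ so small that $25^j\le N^{4-2\mu'-\nu}$. For large $p$, Lemma~\ref{l:pairs} applies to
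  \[
    X=N^2/5^j,\qquad Y=N^{2-\nu}/5^j,\qquad\xi=N^{-\mu'}.
  \]
  Denote its union of caps by $\mathcal A$. Let $\mathcal E$ be the set of lines outside all images of $\mathcal A$ under products of $j$ of the six quaternions.

  The $j$th power of the averaging operator maps the indicator of $\mathcal A$ to a function that vanishes on $\mathcal E$. Separating the means and using the spectral bound gives
  \[
    |\mathcal A|\,|\mathcal E|\le(\sqrt5/3)^j\sqrt{|\mathcal A|\,|\mathcal E|},\qquad\text{so}\qquad
    |\mathcal E|\le(5/9)^jN^{o(1)}.
  \]
  This is summable in $p$. By the Borel--Cantelli lemma, for almost every $\tau$ the line of $(1,\tau)$ lies outside $\mathcal E$ for all large $p$.

  That line is then within $\xi$ of $G\mathbf x$, for some $\mathbf x\in\mathcal X$ and some matrix $G$ over $\ZZ[\ii]$ with $G^{\ast}G=5^jI$. Put $(c,s)=G\mathbf x/N$. Since $N^2-N^{2-\nu}\le\|G\mathbf x\|^2\le N^2$, these numbers are representable and $\delta\le\eps^\nu$. Finally, $\eta=O(\xi/|\tau|)\le\eps^\mu$ for large $p$. Letting $\nu$ increase to $4-2\mu$ along a sequence proves one half of the first limit.

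  \emph{Optimality.} Fix a compact subset $\mathcal K$ of the unit disc that avoids both coordinate axes. Countably many such sets cover almost all of the disc. Fix $\nu$ larger than the claimed limit. By the Borel--Cantelli lemma, it suffices to show that the tangents in $\mathcal K$ that admit a rotation with $\delta\le\eps^\nu$ have an area bounded by a negative power of $N$.

  For such rotations and large $p$, $|c|$ and $|s|$ are bounded away from zero, and $s/c$ stays away from the axes. At least three of the four real components are therefore at least $2^{-b}$ in magnitude, with $b\in\mathbb N$ depending only on $\mathcal K$. These three are integer multiples of $1/N'$, where $N'=2^bN$. Denote the fourth component by $y$. Its position can be treated as fixed, and $y=0$ if $c$ is real. Let $N'^2-R$ be the sum of the squares of the three integers. Then
  \begin{equation}
    R\in\ZZ,\qquad|R-N'^2y^2|\le H=N'^2\eps^\nu.
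    \label{e:12}
  \end{equation}
  Each $R$ arises from at most $N^{1+o(1)}$ triples. Each rotation serves a set of tangents of area $O(\eps^{2\mu})$, where $\mu=1$ for a real cosine.

  If $c$ is real, there are at most $2H+1$ values of $R$. The area is then at most $N^{-1+o(1)}+N^{1-\nu+o(1)}$, which suffices for $\nu>1$.

  Let $c$ be complex and $\mu>1$. Replace $y$ by zero whenever $|y|<\eps^2$. This changes $s/c$ and $N'^2y^2$ by $O(\eps^2)$. There remain $O(pN)$ values of $y$, each with $O(1+H)$ values of $R$. The area is at most $N^{2-2\mu+o(1)}+N^{4-2\mu-\nu+o(1)}$, which suffices for $\nu>4-2\mu$.

  It remains to treat a complex $c$ with $\mu=1$ and $\nu=2+2\kappa$, where $0<\kappa<1$ may be assumed. Now $H=O(N^{-2\kappa})<1/2$. By~\eqref{e:12}, a triple determines $|y|$ to within $O(\eps)$, so it serves an area $O(\eps^2)$. It is therefore enough to show that only $O(pN^{1-\kappa})$ values of $R$ occur. They are all nonnegative, so only $R>N^{1-\kappa}$ has to be considered.

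  Write $N'|y|=B/2^j$, with integers $j$ and $N/2\le B<N$. Then $4^j\le2N^{1+\kappa}$, and
  \[
    D=B^2-4^jR=4^jN'^2(\det\widetilde U-1),\qquad|D|\le4^jH.
  \]
  The determinant cannot equal one. Indeed, four squares with a sum divisible by eight are all even, so $\det\widetilde U=1$ forces all components into $\{0,\pm1/2,\pm1\}$ and puts $s/c$ on an axis. Thus $D\ne0$. It follows that $j\ge1$, since otherwise the left side of the inequality in~\eqref{e:12} would be a nonzero integer.

  If $2^i$ is the largest power of two dividing $D$, the congruence $B^2\equiv D\pmod{4^j}$ has at most $4\cdot2^{i/2}$ solutions modulo $4^j$. Summing over $0<|D|\le4^jH$ gives $O(4^jH)$ residue classes. The number of possible $B$ is therefore
  \[
    O\bigl(4^jH(1+N/4^j)\bigr)=O(HN^{1+\kappa})=O(N^{1-\kappa}).
  \]
  There are $O(p)$ values of $j$, and $B$ and $j$ determine $R$. The area is at most $N^{-\kappa+o(1)}$, as required.
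\end{proof}

The existence part of Theorem~\ref{t:4} does not provide a fast algorithm. Theorems~\ref{t:1} and~\ref{t:4} place the best worst-case exponent between $5/3$ and $2$, and its exact value is left open.

As an application, consider the Jacobi method for a Hermitian matrix of any order. In exact arithmetic, using $U_\theta$ in place of $U$ changes the iterates only by diagonal unitary similarities, so the moduli of their elements are unaffected. Applying a rotation takes eight real multiplications per element instead of six.

Let $W$ be the exact product of any $K$ rotations from Listing~\ref{l:1}, each embedded in the identity matrix. The squared singular values of every factor lie within $900\eps^{5/3}$ of one, so
\[
  \|W^{\ast}W-I\|_2\le(1+900\,\eps^{5/3})^K-1.
\]
In double precision this stays below $\eps$ for all $K\le4\cdot10^7$. With a real cosine, Theorem~\ref{t:3} shows that a single accurate rotation can be forced to depart from unitarity by essentially that much. The rounding errors of the multiplications that form $W$ are a separate contribution, and are not reduced by this construction.

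\end{document}
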